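\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tr}{\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poly}{\mathbb P}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}

\title{On Universal Minkowski Classes of Polytopes:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Houska, M\"uller, and Villanueva recently proved that, for any dimension and any accuracy, a single Minkowski class of configuration-constrained polytopes approximates all compact convex sets to that accuracy. This paper gives a short proof of their theorem directly from the definitions. The template is a Minkowski sum of polytopes with vertices in a finite grid, and the configuration constraints hold because nonnegative slacks with zero sum must all vanish. The proof uses no normal fans, configuration posets, configuration enclosures, or selection theorem. A variant gives a closed-form template whose size, in fixed dimension, is polynomial in the inverse accuracy.
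\end{abstract}

\noindent\textit{Keywords:} Polytopic Control, Minkowski Sums, Convex Approximation

\section{Introduction}

Many problems in set-theoretic control have a polytope as their decision variable, and their constraints often involve both its facets and its vertices. Configuration-constrained polytopes~\cite{VMH} are designed for this situation. One fixes the facet normals and requires every incidence of a template polytope to persist. The vertices then depend linearly on the facet offsets, so that conditions such as control invariance for linear systems become convex.

It is natural to ask whether one template can serve for all convex sets at once, up to a small error. Houska, M\"uller, and Villanueva, who attribute this question to Colin Jones, showed that it can~\cite[Thm.~1]{HMV}. The purpose of this paper is to prove their theorem, in the same generality, by a much shorter argument.

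\subsection{Background and Related Work}

To our knowledge, the proof in~\cite{HMV} is the only one in the literature. It first uses the Blaschke selection theorem and polytope approximation results to obtain a sufficiently rich facet matrix. It then forms the poset of all configuration cones of this matrix, represents each maximal cone by a simple polytope, and averages these representatives. The theory of type cones and normal fans shows that the class of this average contains every polytope with the original normals~\cite[Thm.~2]{HMV}.

We retain from~\cite{HMV} the idea of using a Minkowski sum as the template. This idea has classical roots. The description of the summands of a polytope in terms of its faces is due to Shephard~\cite{Shephard}, McMullen~\cite{McMullen}, and Meyer~\cite{Meyer}. Minkowski sums also underlie the simultaneous approximation of finitely many convex bodies by strongly isomorphic polytopes, a technique that goes back to Aleksandrov; see~\cite[Sec.~2.4]{Schneider}. Our Lemma~\ref{lem:sum} is a version of the same principle. Its closest counterpart is~\cite[Prop.~2]{HMV}, which is deduced there from normal-fan theory. Approximating a set by the nearby points of a finite net is likewise a standard device.

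Other finite-dimensional approximations of the space of convex bodies have been developed by Rieger, who prescribes either facet normals~\cite{RiegerH} or vertex normals~\cite{RiegerV}. These spaces do not fix a face configuration, and they need not be closed under Minkowski addition; see, for instance,~\cite[Ex.~12]{RiegerV}.

\subsection{Contributions and Scope}

The contribution of this paper is the proof of Theorem~\ref{thm:dense} in Sections~\ref{sec:sums} and~\ref{sec:proof}. It rests on two observations. First, the template only has to accommodate finitely many polytopes, which can be listed in advance. There is no need to accommodate all polytopes with given normals, and so the analysis and enumeration of configuration cones can be dropped. Second, for a finite list, the configuration constraints can be checked by one identity between slack vectors. This removes the use of normal fans and type cones. The only theorem on polytopes needed for the density statement is that the convex hull of finitely many points is an intersection of finitely many half-spaces.

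No result of~\cite{HMV} or~\cite{VMH} is assumed. For this reason, Lemma~\ref{lem:class} reproves the known fact that the classes in question are Minkowski classes with a joint facet--vertex parameterization. Section~\ref{sec:explicit} is an optional supplement that gives a template in closed form. We do not address the construction of minimal configuration enclosures, which is a separate result of~\cite{HMV}.

\subsection{Notation}

Our notation follows~\cite{HMV}. We write $\mathfrak C^d$ for the family of nonempty compact convex subsets of $\mathbb R^d$, $d_{\mathrm H}$ for the Euclidean Hausdorff distance, and $\one$ for a vector of ones. The $i$-th row of a matrix $A$ is $A_i$. For $\mathbb X\in\mathfrak C^d$ and a row vector $a$, let
\[
h_{\mathbb X}(a) := \max_{x\in\mathbb X}\, ax .
\]
This support function determines $\mathbb X$, and it satisfies $h_{\mathbb X+\mathbb Y}=h_{\mathbb X}+h_{\mathbb Y}$, where $\mathbb X+\mathbb Y$ is the Minkowski sum.

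\begin{definition}
A \emph{Minkowski class} is a Hausdorff-closed subset of $\mathfrak C^d$ that is closed under Minkowski addition and under multiplication by nonnegative scalars.
\end{definition}

\begin{definition}
A family $\mathfrak X\subseteq\mathfrak C^d$ is \emph{$\epsilon$-dense} in $\mathfrak C^d$ if for each $\mathbb Y\in\mathfrak C^d$ there is an $\mathbb X\in\mathfrak X$ with $d_{\mathrm H}(\mathbb X,\mathbb Y)\le\epsilon\cdot\diam(\mathbb Y)$.
\end{definition}

\section{Polytopes}

This section defines the objects that appear in the theorem.

\subsection{Faces of Polytopes}

A polytope is the convex hull of a nonempty finite subset of $\mathbb R^d$; it need not be full-dimensional. Sums of polytopes are polytopes, since $\conv(S)+\conv(T)=\conv(S+T)$. By the Minkowski--Weyl theorem~\cite[Thm.~1.1]{Ziegler}, the polytopes are exactly the nonempty bounded sets of the form
\[
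\Poly(A,b) := \{\,x\in\mathbb R^d \mid Ax\le b\,\},
\qquad A\in\mathbb R^{n\times d},\quad b\in\mathbb R^n .
\]
The face belonging to an index set $\mathbb I\subseteq\{1,\dots,n\}$ is
\[
\mathbb F(\mathbb I,A,b) := \{\,x\in\Poly(A,b)\mid A_ix=b_i \text{ for all } i\in\mathbb I\,\}.
\]

The set $\mathbb A(n,d)$ of admissible facet matrices consists of those $A\in\mathbb R^{n\times d}$ for which no row is zero, no row is a positive multiple of another row, and $\Poly(A,0)=\{0\}$. In~\cite{HMV}, the last condition is phrased as saying that the origin is interior to the convex hull of the rows. The two forms agree, because each fails exactly when the rows lie in a closed half-space whose boundary contains the origin. Finally, $\overline{\mathbb C}(A)$ denotes the set of those $b$ for which all the faces $\mathbb F(\{i\},A,b)$, $i=1,\dots,n$, are nonempty.

\subsection{Configuration-Constrained Polytopes}

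The following definition combines~\cite[Defs.~5 and~7]{HMV}.

\begin{definition}
For $A\in\mathbb A(n,d)$ and $b\in\overline{\mathbb C}(A)$, the \emph{configuration cone} and the class of \emph{configuration-constrained polytopes} are
\begin{align*}
\mathbb K(A,b) &:= \{\,c\in\mathbb R^n \mid \mathbb F(\mathbb I,A,c)\ne\varnothing \text{ for all } \mathbb I \text{ with } \mathbb F(\mathbb I,A,b)\neq\varnothing\,\},\\
\mathfrak P(A,b) &:= \{\,\Poly(A,c)\mid c\in\mathbb K(A,b)\,\}.
\end{align*}
\end{definition}

These classes are invariant under translation and scaling: for all $y\in\mathbb R^d$ and $\alpha\ge0$,
\begin{equation}\label{eq:inv}
\mathbb X\in\mathfrak P(A,b)\quad\Longrightarrow\quad y+\alpha\mathbb X\in\mathfrak P(A,b).
\end{equation}
Indeed, let $c\in\mathbb K(A,b)$. The map $x\mapsto y+\alpha x$ sends $\mathbb F(\mathbb I,A,c)$ into $\mathbb F(\mathbb I,A,Ay+\alpha c)$, so $Ay+\alpha c\in\mathbb K(A,b)$. Moreover, $y+\alpha\Poly(A,c)=\Poly(A,Ay+\alpha c)$, where the case $\alpha=0$ uses $\Poly(A,0)=\{0\}$.

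The next lemma is known; see~\cite[Sec.~2.3]{HMV} and the references there. It justifies the term ``Minkowski class'' in Theorem~\ref{thm:dense} and plays no role in the density argument.

\begin{lemma}\label{lem:class}
For $A\in\mathbb A(n,d)$ and $b\in\overline{\mathbb C}(A)$, the family $\mathfrak P(A,b)$ is a Minkowski class. Moreover, there are matrices $V_1,\dots,V_\nu$ such that $\Poly(A,c)=\conv(V_1c,\dots,V_\nu c)$ for all $c\in\mathbb K(A,b)$.
\end{lemma}

\begin{proof}
Let $\mathbb I_1,\dots,\mathbb I_\nu$ be the sets of active rows at the vertices of $\Poly(A,b)$. The rows in $\mathbb I_j$ have rank $d$, so there is a matrix $V_j$ with $\mathbb F(\mathbb I_j,A,c)\subseteq\{V_jc\}$ for all $c$. As every nonempty face contains a vertex, $c\in\mathbb K(A,b)$ holds if and only if $V_jc\in\mathbb F(\mathbb I_j,A,c)$ for all $j$. These are homogeneous linear constraints on $c$, so $\mathbb K(A,b)$ is a closed convex cone.

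Given a row vector $a$, choose $j$ such that the $j$-th vertex maximizes $ax$ over $\Poly(A,b)$. By linear programming duality, $a$ is a nonnegative combination of the rows in $\mathbb I_j$. These rows are active at $V_jc$, and hence
\[
h_{\Poly(A,c)}(a)=aV_jc\qquad\text{for all } c\in\mathbb K(A,b).
\]
This proves the vertex formula. Since $j$ does not depend on $c$, it also gives $\Poly(A,c)+\Poly(A,c')=\Poly(A,c+c')$ for $c,c'\in\mathbb K(A,b)$. Scaling is covered by~\eqref{eq:inv}. Finally, suppose that $c^\ell\in\mathbb K(A,b)$ and $\Poly(A,c^\ell)\to\mathbb X$. Then $c^\ell_i=h_{\Poly(A,c^\ell)}(A_i)\to h_{\mathbb X}(A_i)$, so $c^\ell$ has a limit $c\in\mathbb K(A,b)$. The vertex formula yields $\mathbb X=\Poly(A,c)$.
\end{proof}

\section{Universal Templates}

We can now state the result to be proved.

\begin{theorem}[{Houska, M\"uller, and Villanueva~\cite[Thm.~1]{HMV}}]\label{thm:dense}
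Let $d\ge1$ and $\epsilon>0$. Then there are $n\geq 1$ and $A\in\mathbb A(n,d)$, with $\one\in\overline{\mathbb C}(A)$, such that the Minkowski class $\mathfrak P(A,\one)$ is $\epsilon$-dense in $\mathfrak C^d$.
\end{theorem}

The proof appears in Section~\ref{sec:proof}, after one preparatory lemma.

\subsection{Outline of the Main Technical Idea}

Up to translation and scaling, every compact convex set is close to the convex hull of a subset of one fixed finite grid. We add up all these convex hulls. A point of the sum decomposes into points of the summands. If it makes some supporting inequalities tight, then each of its components makes the corresponding inequalities of its own summand tight. This is exactly what the configuration cone requires.

\begin{example}[Two triangles]
The sum of $\mathbb P_1=\conv(0,e_1,e_2)\subseteq\mathbb R^2$ and $\mathbb P_2=-\mathbb P_1$ is the hexagon $\Poly(A,\one)$ with
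\[
A=\begin{pmatrix}1&0&1&-1&0&-1\\0&1&1&0&-1&-1\end{pmatrix}^{\!\tr}.
\]
The triangles have the offsets $c_1=(1,1,1,0,0,0)^\tr$ and $c_2=\one-c_1$. Rows $1$ and $5$ are active at the vertex $e_1-e_2$ of the hexagon. They are also active at its components, $e_1\in\Poly(A,c_1)$ and $-e_2\in\Poly(A,c_2)$.
\end{example}

\section{Summation over a Grid}

This section carries out the argument just outlined.

\subsection{Minkowski Sums}\label{sec:sums}

\begin{lemma}\label{lem:sum}
For any polytopes $\mathbb P_1,\dots,\mathbb P_N\subseteq\mathbb R^d$, there are $n\ge1$ and $A\in\mathbb A(n,d)$, with $\one\in\overline{\mathbb C}(A)$, such that $\mathbb P_1,\dots,\mathbb P_N\in\mathfrak P(A,\one)$.
\end{lemma}

\begin{proof}
After appending a large cube to the list, we may assume that the origin is an interior point of
\[
\mathbb Q:=\mathbb P_1+\dots+\mathbb P_N .
\]
Describe each of the polytopes $\mathbb P_1,\dots,\mathbb P_N,\mathbb Q$ by finitely many inequalities $ax\le\beta$ with $a\ne0$. Let the rows of $A$ be the distinct vectors $a/h_{\mathbb Q}(a)$ that arise from all these inequalities, so that $h_{\mathbb Q}(A_i)=1$ for every $i$. Define $c_j\in\mathbb R^n$ by $(c_j)_i:=h_{\mathbb P_j}(A_i)$. Then
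\[
\mathbb P_j=\Poly(A,c_j),\qquad \mathbb Q=\Poly(A,\one),\qquad c_1+\dots+c_N=\one .
\]
The first two identities hold because each system is valid on its polytope and implies the description chosen for it. The third is the additivity of support functions. The normalization $h_{\mathbb Q}(A_i)=1$ shows that $\one\in\overline{\mathbb C}(A)$ and that no row is a positive multiple of another. The cone $\Poly(A,0)$ lies in the bounded set $\mathbb Q$ and so equals $\{0\}$. Thus $A\in\mathbb A(n,d)$.

Now let $x\in\mathbb F(\mathbb I,A,\one)$, and write $x=x_1+\dots+x_N$ with $x_j\in\mathbb P_j$. Then
\begin{equation}\label{eq:slack}
\one-Ax=\sum_{j=1}^N\,(c_j-Ax_j).
\end{equation}
Every vector $c_j-Ax_j$ is nonnegative, and the left side vanishes in the coordinates $i\in\mathbb I$. Hence every $c_j-Ax_j$ vanishes in these coordinates, which means that $x_j\in\mathbb F(\mathbb I,A,c_j)$. Therefore $c_j\in\mathbb K(A,\one)$ for all $j$.
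\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}\label{sec:proof}

Choose a finite set $S\subseteq\mathbb R^d$, for instance a fine grid, such that every point of the closed unit ball is within distance $\epsilon$ of $S$. Lemma~\ref{lem:sum} provides a class $\mathfrak P(A,\one)$ that contains $\conv(T)$ for every nonempty $T\subseteq S$.

Let $\mathbb Y\in\mathfrak C^d$, pick $y\in\mathbb Y$, and set $\alpha:=\diam(\mathbb Y)$. Then $\mathbb Y=y+\alpha\mathbb Y_0$ for some $\mathbb Y_0\in\mathfrak C^d$ contained in the unit ball; if $\alpha=0$, take $\mathbb Y_0=\{0\}$. Let $T$ consist of the points of $S$ at distance at most $\epsilon$ from $\mathbb Y_0$. Every point of $\mathbb Y_0$ is within $\epsilon$ of a point of $S$, and that point belongs to $T$. In particular, $T\neq\varnothing$. Conversely, the closed $\epsilon$-neighborhood of $\mathbb Y_0$ is convex and contains $T$, so it contains $\conv(T)$. Thus $d_{\mathrm H}(\conv(T),\mathbb Y_0)\le\epsilon$.

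By~\eqref{eq:inv}, the polytope $\mathbb X:=y+\alpha\conv(T)$ belongs to $\mathfrak P(A,\one)$, and it satisfies $d_{\mathrm H}(\mathbb X,\mathbb Y)\le\epsilon\cdot\diam(\mathbb Y)$. \qed

\subsection{Computational Scope and a Closed-Form Template}\label{sec:explicit}

The preceding proof is constructive, but it uses one summand for each nonempty subset of the grid. In fact the two-element subsets suffice, and the facet matrix can then be written down without any polyhedral computation. Recall that an integer vector is primitive if its entries have greatest common divisor~$1$.

\begin{proposition}\label{prop:explicit}
Let $k:=\lceil\sqrt d/(2\epsilon)\rceil$, $G:=\{-k,\dots,k\}^d$, and $L:=(d-1)!\,(2k)^{d-1}$. Theorem~\ref{thm:dense} holds for the matrix $A$ whose rows are
\[
\frac{a}{\sum_{\{p,q\}\subseteq G}\max(ap,aq)},\qquad a\in\mathbb Z^{1\times d}\ \text{primitive},\quad \|a\|_\infty\le L,
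\]
where the sum runs over the two-element subsets of $G$. The number of rows is at most $(2L+1)^d$, which is $O(\epsilon^{-d(d-1)})$ for fixed $d$ as $\epsilon\to0$.
\end{proposition}

\begin{proof}
The denominator is $h_{\mathbb Q}(a)$ for $\mathbb Q:=\sum_{\{p,q\}\subseteq G}\conv(p,q)$. This polytope is full-dimensional and equals $-\mathbb Q$, so the origin is an interior point. A facet of $\mathbb Q$ is a translate of the sum of the segments parallel to it. Its normal is therefore orthogonal to $d-1$ linearly independent vectors $p-q$, whose entries are integers of absolute value at most $2k$. Taking cofactors shows that the outer normal can be chosen primitive, with entries of absolute value at most $L$. Hence $\mathbb Q=\Poly(A,\one)$ and $h_{\mathbb Q}(A_i)=1$ for all $i$. As in Lemma~\ref{lem:sum}, it follows that $A\in\mathbb A(n,d)$ and $\one\in\overline{\mathbb C}(A)$.

Let $\mathbb P=\conv(T)$, where $T\subseteq G$ has $m\geq1$ elements. We claim that $\mathbb Q=\mathbb P+\mathbb P'$ for some polytope $\mathbb P'$. This is clear for $m=1$. For $m\ge2$, let $T_r$ be the set of sums of $r$ distinct elements of $T$. Then
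\begin{equation}\label{eq:sweep}
\sum_{\{p,q\}\subseteq T}\conv(p,q)=\sum_{r=1}^{m-1}\conv(T_r).
\end{equation}
Indeed, if $\tau_1\ge\dots\ge\tau_m$ are the values $ap$, $p\in T$, then both support functions equal $\sum_{i}(m-i)\tau_i$ at $a$. The left side of~\eqref{eq:sweep} is a summand of $\mathbb Q$, and $\conv(T_1)=\mathbb P$. This proves the claim.

Put $c_i:=h_{\mathbb P}(A_i)$ and $c'_i:=h_{\mathbb P'}(A_i)$. Then $c+c'=\one$, and the slack identity~\eqref{eq:slack} for these two summands gives $c\in\mathbb K(A,\one)$ as before. Moreover,
\[
\mathbb P+\mathbb P'\ \subseteq\ \Poly(A,c)+\mathbb P'\ \subseteq\ \Poly(A,\one)\ =\ \mathbb P+\mathbb P'.
\]
Passing to support functions and subtracting $h_{\mathbb P'}$ yields $\mathbb P=\Poly(A,c)\in\mathfrak P(A,\one)$. By~\eqref{eq:inv}, the class thus contains the convex hull of every nonempty subset of $S:=G/k$. Every point of the unit ball is within $\sqrt d/(2k)\le\epsilon$ of $S$, so the argument of Section~\ref{sec:proof} applies.
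\end{proof}

Up to normalization, the zonotope $\mathbb Q$ in this proof is the shellotope, or sweep polytope, of the grid~\cite{GS,PP}, and~\eqref{eq:sweep} is the known decomposition of a sweep polytope into $k$-set polytopes~\cite{PP}. Some rows of $A$ may be redundant, and we do not claim that the exponent $d(d-1)$ is optimal.

\section{Conclusion}

The existence of universal Minkowski classes follows from two elementary facts. Up to translation and scaling, finitely many grid polytopes approximate all compact convex sets to a given accuracy. In addition, the summands of a Minkowski sum satisfy the configuration constraints of that sum. The same reasoning gives a closed-form template of polynomial size in each fixed dimension. It does not determine how small a universal template can be, a question that matters for applications in control.

\end{document}
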